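# Adaptive Subsampling MCMC without Uniform Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive subsampling algorithm of Bardenet, Doucet and Holmes replaces each Metropolis-Hastings (MH) decision by a sequential test with a prescribed error probability. Its bias is linear in this tolerance when the exact chain is uniformly ergodic, and later extensions impose drift or operator-norm conditions on the perturbation. We determine what a spectral gap $\gamma$ alone guarantees. With a constant tolerance, however small, the subsampled chain can be transient. Let $B$ be the bound on minus the log acceptance probability that the algorithm already has at hand. With tolerance $\delta/\{100(1+B)\}$ and $\delta\le\gamma$, we prove that the chain is geometrically ergodic with total variation bias at most $\delta/\gamma$, for every target and proposal. The bound on the subsample size changes only by a logarithmic term, and no smaller power of $1+B$ suffices. For larger powers we find the worst-case exponent of convergence. We also show that a constant tolerance is safe for random walk proposals on smooth targets.

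## 1 Introduction

Let $x_1,\dots,x_n$ be observations that are independent given $\theta\in\Theta$, so that the posterior is $\pi(\theta)\propto p(\theta)\prod_i p(x_i|\theta)$. From the state $\theta$, the MH kernel $P$ draws $\theta'\sim q(\cdot|\theta)$ and $u\sim\mathcal U_{(0,1)}$, and moves to $\theta'$ when

$$\Lambda_n:=\frac1n\sum_{i=1}^n\log\frac{p(x_i|\theta')}{p(x_i|\theta)}\;>\;\psi:=\frac1n\log\left[u\,\frac{p(\theta)q(\theta'|\theta)}{p(\theta')q(\theta|\theta')}\right].\tag{1}$$

We write $\alpha(\theta,\theta')$ for the probability of this event.

Bardenet, Doucet and Holmes [2] decide (1) from a growing subsample, with error probability at most $\delta$. Their main result [2, Proposition 3.2] assumes that $P^m(\theta,\cdot)\ge(1-\rho)\nu$ for all $\theta$ and some probability $\nu$. It states that the resulting kernel $\tilde P$ converges geometrically to a law $\tilde\pi$ with

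$$\|\pi-\tilde\pi\|_{\rm TV}\le\frac{Am\delta}{1-\rho},\tag{2}$$

where $A$ is the prefactor in the convergence bound for $P$. The assumption excludes every random walk Metropolis chain whose target has a positive density on $\mathbb R^d$ [14], and [2] leaves its relaxation open.

The natural replacement is geometric ergodicity. For a reversible chain, this is equivalent [21, 22] to positivity of the spectral gap

$$\gamma=1-\sup\{\|Pf\|_{L^2(\pi)}:\ \pi(f)=0,\ \|f\|_{L^2(\pi)}=1\}.$$

The available perturbation bounds, surveyed in [24], ask for more. Those of [1, 16] retain uniform ergodicity. Those of [8, 10, 19, 23] need a drift function that also controls the perturbed kernel. For approximate MH, Rudolf and Schweizer [23, Section 4] require the tolerance to be small compared with $\inf_\theta V(\theta)/\int V(\theta')q(\theta'|\theta)d\theta'$, where $V$ is the drift function. Negrea and Rosenthal [18] use only the gap of $P$, but require $\|\tilde P-P\|_{L^2(\pi)}<\gamma$. Gaitonde and Mossel [9] allow arbitrary corruptions of a finite chain, at the price of adding restarts and with an error of order $\sqrt{\delta/\gamma}$ up to logarithms. Exact subsampling methods [20, 26] have no bias, but their expected batch size is at least linear in a bound on the full log likelihood ratio, or on its residual after control variates.

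Let $B(\theta,\theta')$ be the computable bound on $\log(1/\alpha)$ given in Section 2. The conditions of [18, 23] can force the tolerance to be exponentially small in $B$; see Section 4.2. We show that a tolerance of order $1/B$ is enough. Our main result, Theorem 3.4, is that if each test has tolerance $\delta/\{100(1+B)\}$ with $\delta\le\gamma$, then

$$\tilde P\ \text{is geometrically ergodic}\qquad\text{and}\qquad\|\pi-\tilde\pi\|_{\rm TV}\le\delta/\gamma .$$

No drift, moment or smoothness condition is imposed. The intuition is that a wrongly accepted move raises the log density of the chain by at most about $B$, and that $P$ needs about $B/\gamma$ steps to undo this. A similar logarithmic cost appears for restart perturbations in [9, Corollary 3.2]. Here, however, new errors occur during the recovery and can compound.

Section 2 describes the algorithm. Section 3 proves the main theorem and a convergence rate that is uniform in $n$, and then treats the unmodified algorithm of [2] with random walk proposals. Section 4 shows on examples that the exponents in these results are optimal.

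## 2 A subsampled Metropolis-Hastings algorithm with graded tolerance

We first recall the test of [2], and then let its tolerance depend on the proposed move.

### 2.1 The sequential test

As in [2], a bound $C_{\theta,\theta'}\ge\max_i|\log p(x_i|\theta')-\log p(x_i|\theta)|$ is assumed to be known. Read the data in uniformly random order, and let $\Lambda_t^*$ be the mean of the first $t$ log likelihood ratios. Given a tolerance $\epsilon\in(0,1)$ and $p>1$, put $\delta_t=\frac{p-1}{pt^p}\epsilon$. Choose $c_t$, possibly depending on the points read, such that $\mathbb P(|\Lambda_t^*-\Lambda_n|>c_t)\le\delta_t$. One choice is the Hoeffding-Serfling bound

$$c_t=C_{\theta,\theta'}\sqrt{2\Big(1-\frac{t-1}n\Big)\frac{\log(2/\delta_t)}t}.\tag{3}$$

The test stops at $T=n\wedge\inf\{t:|\Lambda_t^*-\psi|>c_t\}$ and accepts if $\Lambda_T^*>\psi$. By a union bound, for each $(\theta,\theta',u)$ it disagrees with (1) with probability at most $\epsilon$.

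### 2.2 Choice of the tolerance

Define

$$S(\theta,\theta')=\log\frac1{\alpha(\theta,\theta')},\qquad B(\theta,\theta')=nC_{\theta,\theta'}+\left[\log\frac{p(\theta)q(\theta'|\theta)}{p(\theta')q(\theta|\theta')}\right]_+ .$$

Then $0\le S\le B$, and computing $B$ requires no likelihood evaluation. For $\varepsilon_0\in(0,1)$ and $b\ge0$, let

$$\varepsilon(s)=\varepsilon_0(1+s)^{-b}.$$

Figure 1 defines the kernel $\tilde P$, whose acceptance probability we denote by $\tilde\alpha$. The algorithm of [2] is the case $b=0$.

> 1. Draw $\theta'\sim q(\cdot|\theta)$ and $u\sim\mathcal U_{(0,1)}$.
> 2. Compute $\psi$ and $B$. If $q(\theta|\theta')=0$, reject.
> 3. Otherwise run the test of Section 2.1 with tolerance $\varepsilon(B)$.
> 4. Move to $\theta'$ if the test accepts, and stay at $\theta$ if not.

*Figure 1: One iteration of subsampled MH with graded tolerance.*

## 3 Analysis

Section 3.1 establishes ergodicity and the bias bound, and Section 3.2 the rate of convergence. Section 3.3 concerns constant tolerances and Section 3.4 the cost of a step. The proofs use the test only through Lemma 3.1, so they also cover the geometric batches of [2] and the proxies of [3].

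Throughout, $\Theta$ has a countably generated $\sigma$-field, the density $\pi$ is positive, and $P$ is $\pi$-irreducible and aperiodic with $\gamma>0$. Unmarked norms are total variation norms. Inner products, variances and $\|\cdot\|_2$ refer to $L^2(\pi)$. We identify a signed measure $f\pi$ with $f$, and write $fK$ for the density of its image under a kernel $K$.

The relative entropy of $\mu=h\pi$ is $H(\mu)=\pi(h\log h)$. It is convex and lower semicontinuous in total variation. We shall use the standard inequalities

$$\|PF\|_2^2\le\|F\|_2^2-\gamma\operatorname{Var}F,\qquad \operatorname{Var}\sqrt h=1-\pi(\sqrt h)^2\ge\|\mu-\pi\|^2.\tag{4}$$

### 3.1 Ergodicity and bias of the approximate kernel

**Lemma 3.1.** *There is a measurable $\beta:\Theta^2\to[0,1]$ such that $\tilde\alpha=(1-\varepsilon(S))\alpha+\varepsilon(S)\beta$. If $b\ge1$, then $\tilde\alpha=\alpha$ wherever $S>n!$.*

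*Proof.* For each $u$, the error probability is at most $\varepsilon(B)\le\varepsilon(S)$. Integrating separately over $u<\alpha$ and $u>\alpha$ gives

$$(1-\varepsilon(S))\alpha\le\tilde\alpha\le\alpha+\varepsilon(S)(1-\alpha),$$

which is the first claim. Given $u$, the decision depends only on a uniform permutation, so the error probability is a multiple of $1/n!$. It therefore vanishes when $\varepsilon(S)<1/n!$. □

Consequently

$$\tilde P=(1-\varepsilon_0)P+\varepsilon_0R,\tag{5}$$

where $R$ is the accept/reject kernel with proposal $q$ and acceptance probability $\alpha_R=\alpha+(\tilde\alpha-\alpha)/\varepsilon_0\in[0,1]$. For $b\ge1$,

$$\alpha_R\le e^{-S}+\frac{\mathbb 1_{\{S\le n!\}}}{1+S}.\tag{6}$$

The $L^2$ norm of $R$ can be arbitrarily large. Close to $L^1$, however, the expansion caused by $R$ and the contraction due to $P$ vanish at the same order and can be compared. Inequality (7) below is a discrete-time form of the classical $L^p$ decay under a Poincaré inequality; see [6].

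**Lemma 3.2.** *Let $b\ge1$, $0<\sigma\le1/(4\,n!)$ and $\Phi(f)=\pi(|f|^{1+\sigma})$. For $f\ge0$ with $\Phi(f)<\infty$,*

$$\Phi(fP)\le\Phi(f)-\sigma\gamma\operatorname{Var}\big(f^{(1+\sigma)/2}\big),\tag{7}$$

$$\Phi(fR)\le(1+3\sigma)\Phi(f).\tag{8}$$

*Moreover, every probability $\mu$ of finite entropy satisfies*

$$H(\mu P)\le H(\mu)-\gamma\|\mu-\pi\|^2,\qquad H(\mu R)\le H(\mu)+3.\tag{9}$$

*Proof.* For $y,z\ge0$, the weighted arithmetic-geometric mean inequality gives

$$(1+\sigma)yz^\sigma\le(1-\sigma)y^{1+\sigma}+2\sigma(yz)^{(1+\sigma)/2}.$$

Put $g=fP$, $F=f^{(1+\sigma)/2}$ and $G=g^{(1+\sigma)/2}$. Take $y=f(\theta)$ and $z=g(\theta')$, and integrate against $\pi(d\theta)P(\theta,d\theta')$. By reversibility,

$$(1+\sigma)\Phi(g)\le(1-\sigma)\Phi(f)+2\sigma\langle PF,G\rangle .$$

By (4), $2\langle PF,G\rangle\le\Phi(f)-\gamma\operatorname{Var}F+\Phi(g)$. This proves (7).

For (8), let $X\sim\pi$ and let $Y$ result from one step of $R$. Set $w=e^{S(X,Y)}$ if the proposal was accepted, and $w=1$ otherwise. Since $\alpha_Re^{-S}\le\alpha$, every $g\ge0$ satisfies

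$$\mathbb E[g(Y)/w]\le\pi(Pg)+\pi(g)=2\pi(g).$$

Also, (6) and $e^{\sigma s}-1\le\sigma se^{\sigma s}$ give

$$\mathbb E[w^\sigma|X]\le1+\sigma\sup_{s\ge0}se^{-3s/4}+\sigma e^{1/4}\le1+1.8\,\sigma .$$

By Hölder's inequality,

$$\mathbb E[f(X)g(Y)]\le\mathbb E\big[f(X)^{1+\sigma}w^\sigma\big]^{\frac1{1+\sigma}}\;\mathbb E\big[g(Y)^{\frac{1+\sigma}\sigma}/w\big]^{\frac\sigma{1+\sigma}} .$$

Duality now yields $\Phi(fR)\le2^\sigma(1+1.8\sigma)\Phi(f)$. Since $2^\sigma\le1+0.76\sigma$ on $[0,1/4]$, we obtain (8).

Finally, any probability density $h'$ satisfies $H(h'\pi)\le(\Phi(h')-1)/\sigma$. If $h$ is a bounded probability density, then $(\Phi(h)-1)/\sigma\to H(h\pi)$ as $\sigma\downarrow0$. Hence (7), (8) and (4) give (9) for bounded $h$. A general $h$ of finite entropy is the limit, in total variation and in entropy, of its normalised truncations. Lower semicontinuity then gives (9) in general. □

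One-step entropy inequalities are familiar from the analysis of Langevin algorithms [25], where they are combined with a log-Sobolev inequality. None is available here, and the dissipation in (9) is bounded. We therefore apply (9) to the parts of two laws that have not yet merged.

**Lemma 3.3.** *Let $K$ be a Markov kernel, $\lambda>0$ and $0\le r\le\lambda/32$. Suppose that*

$$H(\mu K)\le H(\mu)-\lambda\|\mu-\pi\|^2+r$$

*for all $\mu$ of finite entropy. Then, for $\mu,\nu$ of finite entropy,*

$$\sum_{k\ge0}\|\mu K^k-\nu K^k\|\le\frac{16}\lambda\big(H(\mu)+H(\nu)+3\big).\tag{10}$$

*All such $\mu K^k$ converge to the same invariant probability $\pi_K$, and $\|\pi_K-\pi\|\le\sqrt{r/\lambda}$.*

*Proof.* First, if $\mu',\mu$ are probabilities with $t\mu'\le\mu$ and $0<t<1$, then

$$tH(\mu')\le H(\mu)+\log2.\tag{11}$$

To see this, write $\mu=t\mu'+(1-t)\mu''$, integrate $(y+z)\log(y+z)\ge y\log y+z\log z$, and use $H(\mu'')\ge0$.

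Start from $(\mu_0,\nu_0)=(\mu,\nu)$ and $w_0=1$. Given $(\mu_i,\nu_i,w_i)$, let $N_i\ge0$ be the first time at which

$$t_i:=\|(\mu_i-\nu_i)K^{N_i}\|\le1/2 .$$

Before that time, the squared distances of the two laws to $\pi$ sum to at least $1/8$. The sum of their entropies thus drops by at least $\lambda/8-2r\ge\lambda/16$ at each step, and in particular $N_i<\infty$.

Use the Jordan decomposition to write $(\mu_i-\nu_i)K^{N_i}=t_i(\mu_{i+1}-\nu_{i+1})$, and put $w_{i+1}=t_iw_i\le2^{-i-1}$. We stop if $t_i=0$. Otherwise the new pair is mutually singular, so $N_{i+1}\ge1$.

We have $t_i\mu_{i+1}\le\mu_iK^{N_i}$, and likewise for $\nu$. By (11), the nonnegative quantities $F_i=w_i(H(\mu_i)+H(\nu_i))$, set to zero after stopping, satisfy

$$F_{i+1}\le F_i-\frac\lambda{16}w_iN_i+2w_i\log2 .$$

Hence $\sum_iw_iN_i\le16(F_0+4\log2)/\lambda$. During stage $i$, which lasts $N_i$ steps, we have $\|\mu K^k-\nu K^k\|\le w_i$. This proves (10).

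Applied to $\pi$ and $\pi K$, (10) shows that $(\pi K^k)$ is Cauchy. Its limit $\pi_K$ is invariant, and by (10) it attracts every law of finite entropy. Summing the hypothesis along $(\pi K^k)$ gives $\lambda\sum_{k<N}\|\pi K^k-\pi\|^2\le Nr$. Dividing by $N$ and letting $N\to\infty$ gives the last claim. □

We can now prove the main result.

**Theorem 3.4.** *Let $P$ be any MH kernel with spectral gap $\gamma>0$. Take $b\ge1$, $0<\delta\le\gamma$ and $\varepsilon_0=\delta/100$. Then $\tilde P$ has a unique invariant probability $\tilde\pi$, and it is geometrically ergodic: there are $\tilde\rho<1$ and a $\pi$-a.e. finite function $M$ such that $\|\tilde P^k(\theta,\cdot)-\tilde\pi\|\le M(\theta)\tilde\rho^{\,k}$. Furthermore,*

$$\|\pi-\tilde\pi\|\le\frac\delta\gamma,\tag{12}$$

*and for all $\mu$ of finite entropy and all $k\ge0$,*

$$\|\mu\tilde P^k-\pi\|\le\frac{17\,(H(\mu)+3)}{\gamma(k+1)}+\frac\delta\gamma.\tag{13}$$

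*Proof.* By (5), $\tilde P\ge0.99P$. Hence $\tilde P$ is $\pi$-irreducible and aperiodic, and has at most one invariant probability [15, Chapter 10].

By (5), (9) and convexity, Lemma 3.3 applies to $\tilde P$ with $\lambda=0.99\gamma$ and $r=0.03\delta\le\lambda/32$. This gives the existence of $\tilde\pi$. Next,

$$\pi\tilde P^k-\pi=\varepsilon_0\sum_{l<k}(\pi R-\pi)\tilde P^l,$$

and $H(\pi R)\le3$ by (9). So (10) gives, for every $k$,

$$\|\pi\tilde P^k-\pi\|\le\frac\delta{100}\cdot\frac{96}{0.99\gamma}\le\frac\delta\gamma .$$

Letting $k\to\infty$ proves (12). The sequence $\|(\mu-\pi)\tilde P^k\|$ is nonincreasing, so (10) bounds it by $17(H(\mu)+3)/\{\gamma(k+1)\}$. This proves (13).

It remains to prove geometric ergodicity. Fix $\sigma=1/(4\,n!)$, and let $f\in L^{1+\sigma}(\pi)$ have mean zero, with $\pi(f_+)=\pi(f_-)=m$. Jensen's inequality gives $\Phi(f)\ge2m^{1+\sigma}$, and Hölder's inequality gives

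$$\sum_\pm\pi\big(f_\pm^{(1+\sigma)/2}\big)^2\le m^{1+\sigma}\sum_\pm\pi(\pm f>0)^{1-\sigma}\le2^\sigma m^{1+\sigma}\le0.6\,\Phi(f).$$

Thus $\sum_\pm\operatorname{Var}(f_\pm^{(1+\sigma)/2})\ge0.4\,\Phi(f)$. By (5), (7), (8) and convexity,

$$\Phi(f\tilde P)\le\Phi(f_+\tilde P)+\Phi(f_-\tilde P)\le(1-0.396\,\sigma\gamma+0.03\,\sigma\delta)\,\Phi(f)\le\Big(1-\frac{\sigma\gamma}3\Big)\Phi(f).$$

So $\tilde P$ is a strict contraction on the probability densities in $L^{1+\sigma}(\pi)$. Its fixed point is $\tilde\pi$, and convergence is geometric from every bounded density.

By [21, Proposition 2.1], an irreducible aperiodic chain is almost everywhere geometrically ergodic if it converges geometrically from its invariant law conditioned on one small set of positive mass. Small sets of positive mass exist [15, Theorem 5.2.2]. Intersecting one with $\{d\tilde\pi/d\pi\le L\}$, for large $L$, makes the conditioned density bounded, so the criterion applies. Finally, $\pi\ll\tilde\pi$ by irreducibility. □

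Under the assumption of [2], the operator $P^{mk}-\pi$ has norm at most $2\rho^k$ on $L^\infty$. The same holds on $L^1$ by reversibility, and hence on $L^2$. It follows that $\gamma\ge1-\rho^{1/m}\ge(1-\rho)/m$. The factor $1/\gamma$ in (12) is therefore never larger than the factor $m/(1-\rho)$ in (2).

### 3.2 On the rate of convergence

The rate $\tilde\rho$ depends on $n$, and Section 4.2 shows that this is unavoidable. For $b>1$ there is a rate that does not depend on $n$. To obtain it, we write $\tilde P$ as a mixture of kernels that contract on average and iterate backwards, as is classical for random maps [7].

**Proposition 3.5.** *In Theorem 3.4, suppose also that $b>1$ and $\delta\le(b-1)\gamma$. There is a constant $C_b$, depending only on $b$, such that for every probability $\mu=h\pi$ and every $k\ge1$,*

$$\|\mu\tilde P^k-\tilde\pi\|\le\|h\|_2\,e^{-\gamma k/2}+C_b\,\frac\delta\gamma\,(\gamma k)^{1-b}.\tag{14}$$

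*Proof.* Let $J=-1$ with probability $1-\varepsilon_0$, and let $\mathbb P(J\ge s)=\varepsilon(s)$ for $s\ge0$. Let $K_j$ be the accept/reject kernel with acceptance probability $\beta$ on $\{S\le j\}$ and $\alpha$ elsewhere. Then $K_{-1}=P$, and $\mathbb EK_J=\tilde P$ by Lemma 3.1.

For $j\ge0$, the acceptance probability of $K_j$ is at most $e^j\alpha$, so $\pi K_j\le(1+e^j)\pi$. This gives $\|\pi K_j-\pi\|_2\le e^{j/2}$ and, by Jensen's inequality and duality, $\|fK_j\|_2\le\sqrt{1+e^j}\,\|f\|_2$. With $Y=(2+J/2)\mathbb 1_{\{J\ge0\}}$, we deduce that

$$\|fK_J\|_2\le e^{Y-\gamma}\|f\|_2\ \text{ if }\pi(f)=0,\qquad\|\pi K_J-\pi\|_2\le e^{Y-\gamma}\mathbb 1_{\{J\ge0\}}.\tag{15}$$

Take independent copies $(J_l,Y_l)$ and put $\Pi_l=K_{J_l}\cdots K_{J_1}$. For $N>k$,

$$\pi\Pi_N-\mu\Pi_k=(\pi-\mu)\Pi_k+\sum_{l=k+1}^N(\pi K_{J_l}-\pi)\Pi_{l-1}.$$

Let $\mathcal G$ be the event that $Y_1+\dots+Y_l\le\gamma l/2$ for all $l\ge k$. On $\mathcal G$, (15) bounds the $L^2$ norm of this random measure by

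$$\|h\|_2e^{-\gamma k/2}+\sum_{l>k}\mathbb 1_{\{J_l\ge0\}}e^{-\gamma l/2}.$$

The sum has expectation at most $(2\varepsilon_0/\gamma)e^{-\gamma k/2}\le e^{-\gamma k/2}$. The total variation norm is at most half the $L^2$ norm, and it is at most one off $\mathcal G$. Taking expectations and letting $N\to\infty$ gives

$$\|\mu\tilde P^k-\tilde\pi\|\le\|h\|_2e^{-\gamma k/2}+\mathbb P(\mathcal G^c).$$

Write $\varrho=\delta/\gamma\le1$, and let $C$ denote constants depending only on $b$. We claim that for every integer $N\ge1$, with $x=\gamma N$,

$$\mathbb P(Y_1+\dots+Y_N>x/4)\le C\varrho\,x^{1-b}.\tag{16}$$

Summing (16) over $N=2^ik$, $i\ge1$, bounds $\mathbb P(\mathcal G^c)$ and gives (14).

If $x\le1$, the probability in (16) is at most $N\varepsilon_0\le\varrho$, which is enough. Let $x>1$. We have $\mathbb P(Y>y)\le C\delta(1+y)^{-b}$ and

$$\mathbb EY=\varepsilon_0\Big(2+\frac1{2(b-1)}\Big)\le\frac\gamma{40}.$$

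Replacing each $Y_i$ by $Z_i=Y_i\mathbb 1_{\{Y_i\le x\}}$ changes the probability by at most $N\mathbb P(Y>x)\le C\varrho x^{1-b}$. With $b'=2\wedge\frac{1+b}2<b$, the tail bound gives $\mathbb EZ_1^{4b}\le C\delta x^{3b}$ and $\mathbb EZ_1^2\le C\delta x^{2-b'}$. The Markov and Rosenthal inequalities then yield

$$\mathbb P\Big(\sum_{i\le N}(Z_i-\mathbb EZ_i)>\frac x5\Big)\le C\,\frac{N\mathbb EZ_1^{4b}+(N\mathbb EZ_1^2)^{2b}}{x^{4b}}\le C\varrho x^{1-b}+C(\varrho x^{1-b'})^{2b}.$$

Since $2b(b'-1)\ge b-1$, this proves (16). □

### 3.3 Random walk proposals with constant tolerance

Let $\Theta=\mathbb R^d$ or $\mathbb Z^d$, $\pi=e^{-U}$ and $q(\theta'|\theta)=q(\theta'-\theta)$. We assume that $q$ is an even density with nonnegative Fourier transform, for example a Gaussian. Let $W\ge0$ be measurable and satisfy

$$U(\theta+z)+U(\theta-z)-2U(\theta)\le W(z)\quad\text{for all }\theta,z,$$

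and define

$$\kappa=\delta\int\log\big(1+\delta e^{W(z)}\big)q(z)\,dz .$$

If $\int Wq<\infty$, then $\kappa\to0$ as $\delta\to0$. This holds whenever the Hessian of $U$ is bounded above and $q$ has finite variance.

**Proposition 3.6.** *Run the algorithm of [2] unchanged, that is, with $b=0$ and $\varepsilon_0=\delta$. If $\kappa\le\gamma/3100$, then the chain converges in total variation from every starting point to a unique invariant probability $\tilde\pi$, and*

$$\|\pi-\tilde\pi\|\le10\sqrt{\kappa/\gamma}\le10\Big(\int e^Wq\Big)^{1/2}\frac\delta{\sqrt\gamma}.$$

*Inequality (10) holds for $\tilde P$ with $\lambda=7\gamma/16$.*

*Proof.* Since $\kappa\ge\delta\log(1+\delta)$, we have $\delta\le1/16$ and $32\delta^2\le34\kappa$. We shall prove that

$$H(\mu\tilde P)\le H(\mu)-\tfrac7{16}\gamma\|\mu-\pi\|^2+42\kappa.\tag{17}$$

Lemma 3.3 then gives the bounds, and convergence from bounded densities. By approximation, convergence holds from all densities. It holds from every point because the chain eventually accepts a proposal, after which its law has a density.

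By clipping, normalising and lower semicontinuity, it suffices to prove (17) for $\mu=h\pi$ with $\log h$ bounded. By the variational formula for entropy, $H(\mu\tilde P)$ is the supremum of $\mu\tilde P(\log g)$ over probability densities $g$ relative to $\pi$ with $\log g$ bounded. Fix such a $g$, and put

$$\ell(\theta,\theta')=\log\frac{g(\theta')}{h(\theta)},\qquad\phi(t)=e^t-1-t,\qquad D=\iint\phi(\ell)\,\mu(d\theta)P(\theta,d\theta').$$

Under $\mu(d\theta)P(\theta,d\theta')$, the mean of $e^\ell$ is $1$, so the mean of $\ell$ is $-D$. Since $\phi(t)\ge(e^{t/2}-1)^2$, we have $D\ge2-2\langle\sqrt g,P\sqrt h\rangle$. It follows that

$$D\ge\gamma\|\mu-\pi\|^2,\qquad D\ge\tfrac12\|\sqrt g-\sqrt h\|_2^2.\tag{18}$$

The first bound uses (4). The second uses $\langle F,PG\rangle\le\frac14\|F+G\|_2^2$, which holds because $P$ is positive semidefinite. As in [4], positivity follows from $\hat q\ge0$ and the identity $\pi(\theta)\wedge\pi(\theta')=\int_0^\infty\mathbb 1_{\{\pi(\theta)>t\}}\mathbb 1_{\{\pi(\theta')>t\}}dt$.

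Let $\mathbb E$ refer to independent $\theta\sim\mu$ and $z\sim q$, and evaluate $\ell$ and $\alpha$ at $(\theta,\theta+z)$. Note that $\mathbb E[\alpha\phi(\ell)]\le D$. By (5),

$$\mu\tilde P(\log g)-H(\mu)\le-(1-\delta)D+\delta\,\mu\big([\log(g/h)]_+\big)+\delta\,\mathbb E\ell_+.\tag{19}$$

By $\log y\le2(\sqrt y-1)$ and (18), the middle term is at most $2\delta\sqrt{2D}\le D/8+16\delta^2$.

The function $t\mapsto\delta t-\alpha\phi(t)/4$ is maximal at $t=\log(1+4\delta/\alpha)$. Therefore

$$\delta\,\mathbb E\ell_+\le D/4+\delta I,\qquad I=\mathbb E\log(1+4\delta/\alpha).$$

To bound $I$, we pair each uphill move with the opposite move. The change of variable is the one used to show that the score of a smooth density is sub-Gaussian [17]. Put $y=\pi(\theta+z)/\pi(\theta)$ and $v=ye^\ell$. Then $\mathbb E[v|z]=1$, and the definition of $W$ gives

$$1/\alpha(\theta,\theta-z)\le e^{W(z)}(1\vee y).$$

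If $y>1$, then $\alpha=1$ and $y\le ve^{\ell_-}$. Using the symmetry of $q$, and then Jensen's inequality given $z$, we obtain

$$I\le\mathbb E\log\big(1+4\delta e^{W}(1+v)\big)+\mathbb E[\alpha\ell_-]\le\frac{8\kappa}\delta+\mathbb E[\alpha\ell_-].$$

Finally, $t\mapsto\delta t-\phi(-t)/8$ is maximal at $t=-\log(1-8\delta)\le16\delta$, so $\delta\,\mathbb E[\alpha\ell_-]\le D/8+16\delta^2$.

The right side of (19) is thus at most $-\frac7{16}D+8\kappa+32\delta^2$. Applying (18) and taking the supremum over $g$ proves (17). □

For logistic regression with independent Cauchy priors of scales $s_j$, as in [2, Section 4.2], we have

$$\nabla^2U\preceq G:=\tfrac14\sum_ix_ix_i^T+2\operatorname{diag}(s_j^{-2}),$$

so we may take $W(z)=z^TGz$. A Gaussian proposal with covariance $\Gamma$ and $\operatorname{tr}(\Gamma G)\le1/4$ has $\int e^Wq=\det(I_d-2\Gamma G)^{-1/2}\le\sqrt2$. The bias is then at most $12\delta/\sqrt\gamma$ whenever $\delta\le\sqrt\gamma/70$, with constants independent of $n$ and $d$.

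Square-root dependence on the gap also appears in [5], for time averages under a given relative entropy rate, and in [12], for graphical models. In the present setting the one-step relative entropy need not be bounded in $\theta$, and the existence of $\tilde\pi$ is part of the conclusion.

### 3.4 On the size of the subsample

Let $\Delta=|\Lambda_n-\psi|/(2C_{\theta,\theta'})>0$ and use (3). Applying [2, Proposition 3.3] with the tolerance of Theorem 3.4 shows that, with probability at least $1-\varepsilon(B)$,

$$T\le1\vee\left\lceil\frac4{\Delta^2}\left\{p\log\frac{4p}{\Delta^2}+\log\frac{2p}{\delta(p-1)}+\log100+b\log(1+B)\right\}\right\rceil .$$

Only the last two terms are new. If $B$ is polynomial in $n$, a decision with $\Delta$ bounded below costs $O(\log(n/\delta))$ evaluations. A tolerance exponentially small in $B$ would replace $\log(1+B)$ by a multiple of $B$. Grading does not reduce the cost at equilibrium, which the heuristic in [2, Section 3.2.2] puts at order $n$.

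## 4 Examples

All examples use the test of Section 2.1 with (3), a fixed $p>1$, and the smallest valid $C_{\theta,\theta'}$. The sample size $n$ is even, with half of the observations equal to $1$ and half equal to $-1$.

Given a function $v$ on $\Theta$, we choose densities on $\mathbb R$ with $p(\pm1|\theta)=e^{\pm v(\theta)}$. Then $\Lambda_n=0$, the posterior equals the prior, and the log likelihood ratios are $\pm C$, where $C=|v(\theta')-v(\theta)|$.

### 4.1 On the actual error of the test

We first show that the test uses nearly all of its tolerance.

**Lemma 4.1.** *For each $\eta>0$ there are $a\in(0,1/4]$ and $c>0$ with the following property. For every tolerance $\epsilon\in(0,1)$ and all even $n\ge n_0(\epsilon,\eta)$, the test accepts with probability at least $c\,\epsilon^{1+\eta}$ whenever $C>0$ and $\psi\le a^2C$.*

*Proof.* Rescale so that $C=1$. Put $\bar c_s=\sqrt{2\log(2/\delta_s)/s}$, and let $t$ be the first integer with $\bar c_t\le a$. Then $t\sim2a^{-2}\log(1/\epsilon)$ as $\epsilon\to0$. For $n\ge4t$ and $s\le t$, we have $\frac34\bar c_s\le c_s\le\bar c_s$. Consider

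$$E_1=\{\Lambda_t^*>a+a^2\},\qquad E_2=\{\Lambda_s^*\ge-\bar c_s/2\ \text{ for all }s<t\}.$$

For $s<t$, we have $\psi-c_s\le a^2-\frac34\bar c_s\le-\bar c_s/2$, so $E_2$ excludes a rejection before time $t$. On $E_1\cap E_2$ the test therefore accepts.

As $n\to\infty$, the first $t$ draws converge in law to independent signs. For independent signs both events are increasing, and Harris's inequality gives $\mathbb P(E_1\cap E_2)\ge\mathbb P(E_1)\mathbb P(E_2)$. As $\epsilon\to0$, Hoeffding's inequality gives $\mathbb P(E_2^c)\le t\epsilon^{1/4}\to0$. Cramér's theorem gives

$$\mathbb P(E_1)=\epsilon^{\,2\mathcal I(a+a^2)/a^2+o(1)},\qquad\mathcal I(x)=x^2/2+O(x^4).$$

For small $a$ the exponent is eventually below $1+\eta$, which settles small $\epsilon$. For the remaining $\epsilon$, the time $t$ is bounded, and $E_1\cap E_2$ contains the event that all $t$ signs are positive. □

### 4.2 A geometric target

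Let $\Theta=\{0,1,\dots\}$, $\pi(j)\propto4^{-j}$ and $M\ge2$. Propose each of the increments $+1$, $-1$ and $+M$ with probability $1/8$, the increment $-M$ with probability $4^{-M}/8$, and $0$ otherwise. Increments that would leave $\Theta$ are replaced by $0$.

For every $M$ we have $\gamma\ge1/32$. Indeed, $P$ holds with probability at least $1/2$, so it is positive semidefinite. If $f(0)=0$, the triangle inequality gives

$$\langle f,f-Pf\rangle\ge\frac18\sum_{j\ge1}\pi(j)\big(f(j)-f(j-1)\big)^2\ge\frac18\Big(1-\frac12\Big)^2\|f\|_2^2\ge\frac{\operatorname{Var}f}{32}.$$

Transience is known for other noisy MH algorithms [13], and [26] shows that inexact subsampling can be badly biased when the exact chain is unrestricted. Here the gap is bounded below, and the examples locate the critical exponent.

**Proposition 4.2.**

*(i) For every $b\in[0,1)$ and $\varepsilon_0\in(0,1)$, there are $M,n,v$ such that the subsampled chain tends to infinity almost surely.*

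*(ii) Let $b\ge1$, $\varepsilon_0=\delta/100$ with $0<\delta\le1/64$, and $\zeta>0$. For every sufficiently large $k$, there are $M,n,v$ such that $\|\tilde P^k(0,\cdot)-\tilde\pi\|\ge k^{1-b-\zeta}$.*

*Proof.* Take $a,c$ from Lemma 4.1 and set $v(j)=j\log(16)/(a^2n)$. For a move from $j$ to $j+M$,

$$\psi\le\frac{M\log16}n=a^2C,\qquad B=(1+a^{-2})M\log16 .$$

The tolerance does not depend on $n$. For large $n$, the lemma therefore gives

$$\tilde\alpha(j,j+M)\ge\omega_M:=c'M^{-b(1+\eta)},\tag{20}$$

with $c'>0$ independent of $M$.

(i) Choose $\eta$ such that $b(1+\eta)<1$. From every state the mean increment is at least $(M\omega_M-1-M4^{-M})/8$, which is positive for large $M$. The increments are bounded, so the strong law for martingales gives the claim.

(ii) Take $M=3k+1$. After $k$ steps from $0$, the chain is within distance $k$ of a multiple of $M$, so it lies outside $A=\{k+1,\dots,2k\}$.

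For $j\in A$, the stationary flows into and out of $\{0,\dots,j-1\}$ are equal. This gives $\tilde\pi(0)\omega_M\le\tilde\pi(j)+4^{-M}$. By (12), $\tilde\pi(0)\ge3/4-1/2$. Hence $\tilde\pi(A)\ge k(\omega_M/4-4^{-M})$, and it suffices to take $\eta=\zeta/(2b)$. □

Part (i) with $b=0$ shows that [2, Proposition 3.2] becomes false if uniform ergodicity is simply replaced by geometric ergodicity. Part (ii) shows that the exponent in (14) is optimal, and that no geometric bound can depend only on $\gamma$, $\delta$, $b$ and the initial density.

The same family separates Theorem 3.4 from [18, 23]. By (20),

$$\|\tilde P-P\|_{L^2(\pi)}\ge2^M(\omega_M-16^{-M})/8\longrightarrow\infty$$

for every $b$. Likewise, a drift function with constants independent of $M$ must grow exponentially between $0$ and $M$, because the return takes order $M$ steps. In contrast, (12) bounds the bias by $32\delta$ for all $M$ when $b\ge1$ and $\delta\le1/32$.

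### 4.3 On the dependence on the gap

The last two examples address the powers of $\gamma$ in Theorem 3.4 and Proposition 3.6. The second uses Landauer's observation [11] that noise acting on one side of each barrier creates a drift.

**Proposition 4.3.**

*(i) Fix $b\ge0$ and $\zeta\in(0,1)$. There are two-state problems with $\gamma\to0$ for which $\varepsilon_0=\gamma^\zeta/100$ gives $\|\pi-\tilde\pi\|\to1/2$.*

*(ii) Fix $\zeta\in(0,1/2)$. There are problems as in Section 3.3, with $W\le3$ and arbitrarily small constant tolerances $\delta\le\gamma^\zeta$, for which $\tilde P$ has no invariant probability.*

*Proof.* (i) Take $\pi$ uniform on $\{0,1\}$, $q(1|0)=1/2$ and $q(0|1)=\gamma/2$. The gap is then $\gamma$. Choose $\eta$ with $\zeta(1+\eta)<1$, and take $nC=a^{-2}\log(1/\gamma)$ with $n$ large. Then $B=O(\log(1/\gamma))$, and Lemma 4.1 gives $\tilde P(0,1)\ge\gamma^{\zeta(1+\eta)+o(1)}$. Since $\tilde P(1,0)\le\gamma/2$, we obtain $\tilde\pi(1)\to1$.

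(ii) On $\mathbb Z$, take $q(0)=1/2$ and $q(\pm1)=1/4$. For $0<\tau\le1/2$, let

$$\pi(j)\propto e^{-\tau|j|}\,2^{-\mathbb 1\{j\text{ odd}\}}.$$

We may take $W\le3$ on the support of $q$, which is all that enters $\kappa$. The argument of Section 4.2 applies on each half-line with the weights $e^{-\tau|j|}$, losing a factor of $2$ for the odd states. It gives

$$\gamma\ge\tfrac18(1-e^{-\tau/2})^2\ge\tau^2/50 .$$

Set $\delta=(\tau^2/50)^\zeta$ and $v(j)=C\lceil j/2\rceil$. Decisions between $2i+1$ and $2i+2$ are then exact.

Now consider moves between $2i$ and $2i+1$, with $n$ fixed and large. The error probability is a step function of $\psi/C$ with finitely many jumps, and it is symmetric under a change of sign. It therefore equals a constant $\omega$ for all small nonzero $\psi/C$, and $\omega\ge c\delta^{1+\eta}$ by Lemma 4.1.

For $i\ge0$, write $\alpha_0=\alpha(2i,2i+1)=e^{-\tau}/2$. As $C\to\infty$,

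$$\tilde\alpha(2i,2i+1)\to(1-\omega)\alpha_0+\omega(1-\alpha_0),\qquad\tilde\alpha(2i+1,2i)\to1-\omega .$$

An invariant probability of this birth-and-death chain would satisfy detailed balance. The resulting ratio $\tilde\pi(2i+2)/\tilde\pi(2i)$ does not depend on $i\ge0$, and its limit as $C\to\infty$ is at least $e^{-2\tau}(1+\omega)$. Choose $\eta$ with $2\zeta(1+\eta)<1$. For small $\tau$ and large $C$, the ratio exceeds one, which contradicts summability. □

## 5 Conclusion

A spectral gap is enough to guarantee geometric ergodicity and linear bias for adaptive subsampling, provided the tolerance of each test is inversely proportional to $1+B$. This adds only a logarithmic term to the bound on the subsample size. The exponent of $1+B$, the powers of $\gamma$, and the exponent of convergence are all optimal for the Hoeffding-Serfling test. For random walks on smooth targets, the original constant tolerance is already safe.

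The lower bounds match the upper bounds in their exponents, and we have not tried to match constants or logarithmic factors. Proposition 3.6 gives convergence and the summability bound (10), but no geometric rate. Identifying the smooth targets for which a constant tolerance preserves such a rate remains open.
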